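\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\conv}{conv}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\title{Compact semidefinite formulations for sparse box-constrained quadratic programs with adjacent plus loops of unbounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a variable of a box-constrained quadratic program a plus node if its square has a positive coefficient. Khajavirad gave a semidefinite relaxation that describes the convex hull of the lifted problem when the plus nodes form connected components with at most two nodes. Its size is polynomial under a treewidth condition that forces all plus nodes to have logarithmic degree. We remove this degree restriction. A polynomial-size exact formulation exists whenever the graph has a tree decomposition of bounded width in which no two plus nodes share two bags. This covers all forests with such components, and the general form of our bound also recovers the earlier condition. The main step is a certificate of degree four for two adjacent plus nodes with arbitrarily many neighbors. We show that bounded treewidth alone is not sufficient. Finally, for components with at most three nodes, we prove that Khajavirad's relaxation is exact if and only if no component is a triangle.
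\end{abstract}

\section{Introduction}

This paper concerns the minimization of a quadratic function over the unit hypercube:
\begin{equation}\label{pQP}\tag{QP}
\min\ \{x^\top Qx+c^\top x:\ x\in[0,1]^n\},
\end{equation}
where $Q=(q_{ij})$ is symmetric. Following~\cite{DK}, the sparsity of Problem~\eqref{pQP} is recorded by a graph $G=(V,E,L)$. It has a node for each variable and an edge $\{i,j\}$ for each $q_{ij}\neq0$ with $i\ne j$. Its loop set $L=L^+\cup L^-$ has a \emph{plus loop} at $i$ if $q_{ii}>0$ and a \emph{minus loop} if $q_{ii}<0$. Every instance with graph $G$ is a linear optimization problem over
\begin{align*}
\QP(G):=\conv\big\{z\in\R^{V\cup E\cup L}:\ &z_{ii}\ge z_i^2\ \ \forall\{i,i\}\in L^+,\quad z_{ii}\le z_i^2\ \ \forall\{i,i\}\in L^-,\\
&z_{ij}=z_iz_j\ \ \forall\{i,j\}\in E,\quad z_i\in[0,1]\ \ \forall i\in V\big\}.
\end{align*}
We seek small semidefinite programming (SDP) formulations of this set, that is, systems of linear constraints and linear matrix inequalities (LMIs) that project onto it. The \emph{size} of a formulation is the number of variables and linear constraints plus the sum of the orders of the LMIs.

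Nodes with plus loops are called \emph{plus nodes}, and they form the set $V^+$. All other nodes are called \emph{binary}. Let $V_c$, $c\in\C$, be the connected components of the subgraph induced by $V^+$. For $S\subseteq V$, let $N(S)$ be the set of nodes outside $S$ with a neighbor in $S$.

Without plus nodes, logarithmic treewidth gives a linear formulation of polynomial size; see, e.g.,~\cite{BM}. In~\cite{AB}, the authors give SDP formulations of $\QP_n:=\conv\{(x,xx^\top):x\in[0,1]^n\}$ for $n\le3$. In~\cite{DK}, the authors prove that $\QP(G)$ is second-order cone representable if $V^+$ is a stable set. Adjacent plus nodes are treated by Khajavirad~\cite{Kh}, who combines LMIs with the Reformulation-Linearization Technique (RLT)~\cite{SA}. Her relaxation is exact if $|V_c|\le2$ for all $c$ (theorem~5 in~\cite{Kh}). It has polynomial size if, in addition,
\begin{equation}\label{old}
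\tw(\bar G)\in O(\log|V|),
\end{equation}
where $\bar G$ arises from $G$ by deleting $V^+$ and turning each $N(V_c)$ into a clique (theorem~7 in~\cite{Kh}). A different formulation gives the same size bound for $|V_c|\le3$ (corollary~4 in~\cite{Kh}).

The formulations of~\cite{DK,Kh} enumerate the $2^{|N(V_c)|}$ assignments to the neighbors of a component. They are therefore exponential already for the \emph{double star}, the tree made of two adjacent plus nodes and their binary leaves. Later work has concentrated on algorithms. In~\cite{Kh2}, larger components are allowed, still under condition~\eqref{old}. In~\cite{DPK}, the authors solve Problem~\eqref{pQP} on forests in strongly polynomial time and prove that it is strongly NP-hard for treewidth two. These algorithms do not provide formulations of $\QP(G)$.

We obtain the following results.
\begin{itemize}
\item[(i)] We construct an exact SDP relaxation for two adjacent plus nodes that avoids the enumeration of their neighbors (see Theorem~\ref{th:local}). The usual SDP relaxation with McCormick inequalities fails here even when each plus node has a single leaf (see Example~\ref{ex}).

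\item[(ii)] Our main result weakens condition~\eqref{old}. Suppose that $|V_c|\le2$ for all $c$, and that $G$ has a tree decomposition of width $k$ in which no two plus nodes share two bags. If each plus node lies in at most $m$ bags, then $\QP(G)$ has an SDP formulation whose size is $2^km^{O(k)}$ times the number of nodes and bags (see Theorem~\ref{th:main}). Components with three nodes are allowed if they are confined to one bag. The case $m=1$ gives the size bounds of~\cite{Kh}, and the case of constant $k$ allows arbitrary degrees. For forests with $|V_c|\le2$ the size is $O(|V|^4)$ (see Corollary~\ref{cor:forest}). The decomposition need not be given (see Corollary~\ref{cor:lambda}), and the condition on shared bags cannot be dropped (see Proposition~\ref{prop:lower}).

\item[(iii)] We extend the exactness theorem of~\cite{Kh} to components that are paths on three nodes, and show that it fails for triangles (see Theorem~\ref{th:three}).
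\end{itemize}

The price of~(ii) is that the order of our LMIs grows with the degrees, whereas the LMIs in the exact formulations of~\cite{Kh} have order at most four.

\paragraph{Organization.} Section~\ref{sec:relax} defines the relaxation and Section~\ref{sec:exact} proves that it is exact. Section~\ref{sec:poly} contains the main result and the lower bound. Section~\ref{sec:three} returns to the relaxation of~\cite{Kh}.

\section{SDP relaxations from rooted forests}\label{sec:relax}

In this section, we fix notation and define the relaxation for one pair of plus nodes.

\subsection{Linearization and certificates}

Write $x_v$ for the variable of a plus node and $y_j$ for that of a binary node. Rounding each $y_j$ independently to $0$ or $1$, with mean $y_j$, preserves multilinear monomials in expectation. Hence a minus loop only contributes the inequality $z_{jj}\le z_j$ (lemma~5 in~\cite{DK}), and we assume from now on that $L=L^+$. By the same rounding, $z\in\QP(G)$ if and only if there is a finitely supported distribution on $[0,1]^{V^+}\times\{0,1\}^{V\setminus V^+}$ that has the moments $z_i$, $i\in V$, and $z_{ij}$, $\{i,j\}\in E$, and satisfies $z_{vv}\ge\mathbb E[x_v^2]$ for $v\in V^+$.

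Polynomials in $(x,y)$ are reduced modulo $y_j^2=y_j$. A linearization is a linear functional $\Lambda$ on these polynomials. The variables of a formulation are the values of $\Lambda$ on the monomials that occur in it. The RLT factors are
\[
f(J_1,J_2):=\prod_{j\in J_1}y_j\prod_{j\in J_2}(1-y_j).
\]

A \emph{quadratic certificate} for a quadratic polynomial $q$ on $[0,1]^n$ writes $q$ as a sum of squares of affine functions and of nonnegative multiples of products of two \emph{bounds} $x_i$, $1-x_i$. The SDP relaxation with $z_{ii}\le z_i$ and the McCormick inequalities is strictly feasible. By conic duality, it implies $q\ge0$ exactly when $q$ has a quadratic certificate. We use two known exactness results in this dual form.

\begin{proposition}[theorem~2 in~\cite{AB} and theorem~1 in~\cite{BNW}]\label{prop:known}
Let $q$ be a quadratic polynomial that is nonnegative on $[0,1]^n$. Suppose that $n=2$, or that $n=3$ and all coefficients of $x_ix_j$, $i\ne j$, are nonpositive. Then $q$ has a quadratic certificate.
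\end{proposition}

\subsection{The relaxation}

Let $F$ be a rooted forest on a set $W$ of binary nodes; it need not be a subgraph of $G$. A \emph{branch} of $F$ is either the empty set or a node together with all its ancestors. Define
\[
\A(F):=\{f(J,S\setminus J):\ S\text{ is a branch of }F,\ J\subseteq S\}.
\]
This set contains $1$, and its span contains every monomial supported in a branch. If all branches have at most $d$ nodes, then $|\A(F)|\le1+2^d|W|$.

Consider plus variables $x_1,x_2$ and rooted forests $F_1,F_2$ on disjoint sets $W_1,W_2$. Put
\[
\A:=\A(F_1)\cup\A(F_2),\qquad \B:=\{x_1,\,1-x_1,\,x_2,\,1-x_2\}.
\]
Let $\mathbf b$ be the vector with entries $x_1$, $x_2$ and all products $\chi\chi'$ with $\chi,\chi'\in\A$. Our relaxation is
\begin{equation}\label{system}
\begin{gathered}
\Lambda(\mathbf b\mathbf b^\top)\succeq0,\\
\Lambda(\chi_1\chi_2\chi_3\chi_4)\ge0,\quad\Lambda(e\chi_1\chi_2)\ge0,\quad\Lambda(ee')\ge0
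\qquad\forall\chi_1,\dots,\chi_4\in\A,\ e,e'\in\B.
\end{gathered}
\end{equation}
Integration against any finite nonnegative measure on $[0,1]^2\times\{0,1\}^{W_1\cup W_2}$ satisfies~\eqref{system}. The $y$-part of each monomial in~\eqref{system} is supported on a union of four subsets of branches, so the size is $O(|\A|^4)$.

The following example shows why products of binary variables are included in $\mathbf b$. Gaps of the usual relaxation in four variables are known; see~\cite{ZW}.

\begin{example}\label{ex}
The polynomial
\[
q=(2x_1+2x_2-1)^2+y_1(3-4x_1)+y_2(3-4x_2)
\]
lives on a double star with two leaves. Put $D:=2x_1+2x_2-1-y_1-y_2$. For binary $y$,
\[
q=(D+y_1y_2)^2+4x_2y_1(1-y_2)+4x_1y_2(1-y_1)+3y_1y_2,
\]
so~\eqref{system} implies $\Lambda(q)\ge0$. Suppose that $q$ had a quadratic certificate on $[0,1]^4$. Each of its terms would vanish on the segment $x_1+x_2=\frac12$, $y=0$, and at $(x,y)=(1,0,1,0)$ and $(0,1,0,1)$. So the squares add up to a multiple of $D^2$, and no product of two bounds on $x$ occurs. The coefficient of $x_1^2$ shows that the multiple is one. But $q-D^2$ contains the term $-2y_1y_2$, and neither $y_1(1-y_2)$ nor $y_2(1-y_1)$ vanishes at all these zeros. Hence no quadratic certificate exists. $\diamond$
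\end{example}

\section{Exactness for two adjacent plus nodes}\label{sec:exact}

In this section, we prove that system~\eqref{system} implies every valid inequality in which $x_v$ interacts with the binary variables only through $F_v$.

\begin{theorem}\label{th:local}
Let $q_0(x_1,x_2)$ be a quadratic polynomial with nonnegative coefficients of $x_1^2$ and $x_2^2$. For $v=1,2$, let $\ell_v=x_vg_v+g_v'$, where $g_v$ and $g_v'$ lie in the span of $\A(F_v)$. If $q:=q_0-\ell_1-\ell_2$ is nonnegative on $[0,1]^2\times\{0,1\}^{W_1\cup W_2}$, then $\Lambda(q)\ge0$ for every $\Lambda$ satisfying~\eqref{system}.
\end{theorem}

We first reduce the theorem to the double star, and then settle that case.

\subsection{From rooted forests to leaves}

Fix a rooted forest $F$ and one variable $x\in[0,1]$. Let $\K(F)$ be the convex cone generated by $\A(F)$. A polynomial $w(y)$ is a \emph{selector} if both $w$ and $1-w$ lie in $\K(F)$. Selectors form a convex set that contains $0$ and $1$, and they will play the role of leaves.

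A convex piecewise affine function on $[0,1]$ has a unique representation
$h=h_0+\sum_\theta a_\theta(x-\theta)_+$, where $h_0$ is affine, $\theta$ runs over a finite subset of $(0,1)$, and $a_\theta>0$. Let $\D_F(h)$ be the set of polynomials
\begin{equation}\label{Dform}
h_0(x)+\sum_\theta a_\theta\,w_\theta(y)\,(x-\theta)-(1-x)\rho_0(y)-x\rho_1(y),
\end{equation}
where the $w_\theta$ are selectors and $\rho_0,\rho_1\in\K(F)$. These sets have two basic properties:
\begin{itemize}
\item[(D1)] $\mu\D_F(h)+\mu'\D_F(h')\subseteq\D_F(\mu h+\mu'h')$ for $\mu,\mu'\ge0$;
\item[(D2)] $(x-\theta)w\in\D_F((x-\theta)_+)$ for every selector $w$ and every $\theta\in[0,1]$.
\end{itemize}
Property (D1) follows by averaging selectors with the same $\theta$. In (D2) only the endpoints need checking, and there we use $xw=x-x(1-w)$ and $(x-1)w=-(1-x)w$.

The next lemma is a form of Blackwell's comparison theorem for dichotomies~\cite{Bl}. Its proof uses the chord construction of~\cite{CW}.

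\begin{lemma}\label{lem:mono}
If $h\le h'$ on $[0,1]$, then $\D_F(h)\subseteq\D_F(h')$.
\end{lemma}

\begin{proof}
We first make the values at the endpoints equal. Choose $\eta\in(0,\frac12)$ such that $\delta:=h'-h$ is affine on $[0,\eta]$ and on $[1-\eta,1]$. The function
\[
\tilde h:=h+\frac{\delta(0)}{\eta}(\eta-x)_++\frac{\delta(1)}{\eta}(x-1+\eta)_+
\]
is at most $h'$ and agrees with it at $0$ and $1$. We have $0\in\D_F((x-\theta)_+)$, using the selector $0$, and $0\in\D_F((\theta-x)_+)$, using the selector $1$. So $\D_F(h)\subseteq\D_F(\tilde h)$ by (D1).

We now pass from $\tilde h$ to $h'$ by taking the maximum with one affine piece $\phi$ of $h'$ at a time. It remains to prove that $\D_F(h)\subseteq\D_F(\max\{h,\phi\})$ whenever $\phi$ is affine and $\phi\le h$ at $0$ and $1$. If $\phi\not\le h$, then $\phi>h$ exactly on an interval $(s,t)$, with equality at $s$ and $t$. Thus $\max\{h,\phi\}=Ch$, where the linear operator $C$ replaces a function on $[s,t]$ by its chord. This operator fixes $h_0$, and it fixes $(x-\theta)_+$ for $\theta\notin(s,t)$. For $\theta=\mu s+(1-\mu)t\in(s,t)$ we have
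\[
C(x-\theta)_+=\mu(x-s)_++(1-\mu)(x-t)_+,\qquad x-\theta=\mu(x-s)+(1-\mu)(x-t).
\]
By (D1) and (D2), $(x-\theta)w\in\D_F(C(x-\theta)_+)$ for every $\theta$ and every selector $w$. Adding up the terms of~\eqref{Dform} gives the inclusion.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\ell=xg+g'$, where $g$ and $g'$ lie in the span of $\A(F)$, and let $h(x):=\max_{y\in\{0,1\}^W}\ell(x,y)$. Then $\ell\in\D_F(h)$.
\end{lemma}

\begin{proof}
We use induction on $|W|$. If $W$ is empty, then $\ell=h$. If $F$ has several trees, then $\ell$ is a sum of polynomials of the same form, one for each tree. They have no $y$-variable in common, so their maxima add up to $h$, and (D1) applies.

Let $F$ be a tree with root $r$, and put $F':=F-r$. Write $\ell=(1-y_r)\ell^0+y_r\ell^1$, where $\ell^i$ is obtained by fixing $y_r=i$. Both $\ell^i$ have the required form for $F'$, and their maxima are at most $h$. By induction and Lemma~\ref{lem:mono}, both lie in $\D_{F'}(h)$. Combine their representations~\eqref{Dform} with the factors $1-y_r$ and $y_r$. Multiplication by either factor maps $\K(F')$ into $\K(F)$. Hence each $(1-y_r)w^0_\theta+y_rw^1_\theta$ is a selector for $F$, and the new remainders $\rho_0,\rho_1$ lie in $\K(F)$.
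\end{proof}

\subsection{The double star}

In this subsection $w_1,\dots,w_N$ are formal variables. We do not impose $w_i^2=w_i$, because selectors will be substituted for them. A \emph{literal} is $w_i$ or $1-w_i$. Let $\K_j$ be the convex cone generated by the products of at most $j$ literals. Let $\M$ be the convex cone generated by
\[
\K_4,\qquad e\K_2,\qquad ee',\qquad (a^\top x+p(w))^2,
\]
where $e,e'\in\B$, $a\in\R^2$ and $\deg p\le2$.

\begin{proposition}\label{prop:double}
Let $Q$ be a symmetric $2\times2$ matrix with $Q_{11},Q_{22}\ge0\ge Q_{12}$. Let $\gamma^0\in\R^2$, let $d^1,\dots,d^N\in\R^2$ be nonnegative, and let $\kappa$ be affine. Suppose that
\[
q(x,w):=\tfrac12x^\top Qx-x^\top\Big(\gamma^0+\sum_{i=1}^Nw_id^i\Big)+\kappa(w)
\]
is nonnegative on $[0,1]^{2+N}$. Then $\Lambda(q)\ge0$ for every linear functional $\Lambda$ that is nonnegative on $\M$.
\end{proposition}

The proof needs two lemmas. The first makes $Q$ positive semidefinite. It uses the following monotonicity principle of Topkis~\cite{To}:
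\begin{itemize}
\item[(T)] Let $Q_{12}\le0$ and $\gamma\le\gamma'$. If $\xi$ and $\xi'$ minimize $\frac12x^\top Qx-\gamma^\top x$ and $\frac12x^\top Qx-\gamma'^\top x$ over $[0,1]^2$, then so do their coordinatewise minimum and maximum, respectively.
\end{itemize}
Indeed, this replacement does not increase the sum of the two objective values.

\begin{lemma}\label{lem:convexify}
Let $Q_{11},Q_{22}>0\ge Q_{12}$ and $\gamma^0\le\dots\le\gamma^N$. Suppose that each $q_i(x):=\frac12x^\top Qx-x^\top\gamma^i+\kappa_i$ is nonnegative on $[0,1]^2$. Then there is a nonnegative combination $R$ of the products $ee'$ such that each $q_i-R$ is nonnegative on $[0,1]^2$, is convex, and has a nonpositive coefficient of $x_1x_2$.
\end{lemma}

\begin{proof}
If $Q\succeq0$, take $R=0$. Otherwise, for every $\gamma$, all minimizers of $\frac12x^\top Qx-\gamma^\top x$ over the square lie on its boundary. Extend the polygonal path through $\gamma^0,\dots,\gamma^N$ by a ray in direction $(-1,-1)$ at its start and a ray in direction $(1,1)$ at its end. Far out on these rays the minimizers are $(0,0)$ and $(1,1)$. If the minimizer is unique along the whole path, then it moves continuously and so visits $(1,0)$ or $(0,1)$.

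Hence there is a point $\gamma^*$ on the path at which one of these two corners is a minimizer, or at which there are two minimizers. Let $p$ be the objective at $\gamma^*$ minus its minimum value. We claim that there are $R$ and $\xi^-\le\xi^+$ such that:
\begin{itemize}
\item[(a)] $p-R$ is convex, has a nonpositive coefficient of $x_1x_2$, and is minimized over the square at $\xi^-$ and $\xi^+$;
\item[(b)] $R(x)=0$ for all $x$ in the square with $x\le\xi^-$ or $x\ge\xi^+$.
\end{itemize}

If $(1,0)$ is a minimizer, take $\xi^\pm=(1,0)$ and $R=-Q_{12}(1-x_1)x_2$. Then $p-R=p(x_1,0)+p(1,x_2)$, and (a) and (b) follow. The corner $(0,1)$ is symmetric.

If there are two minimizers, then by (T) there are distinct minimizers $\xi^-\le\xi^+$. They differ in both coordinates, since $p$ is strictly convex in each variable. By Proposition~\ref{prop:known}, $p-R$ is a sum of squares of affine functions for some $R$, and every term of this certificate vanishes at $\xi^\pm$. The Hessian of $p-R$ is positive semidefinite and annihilates the positive vector $\xi^+-\xi^-$, so its off-diagonal entry is nonpositive. This proves (a). The products $x_jx_k$ are positive at $\xi^+$, and the products $(1-x_j)(1-x_k)$ are positive at $\xi^-$. So $R$ only contains products $x_j(1-x_k)$, and each of them has $\xi_j^-=0$ and $\xi_k^+=1$. This proves (b).

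Each $\gamma^i$ is comparable with $\gamma^*$. By (a) and (T), $q_i-R$ has a minimizer $x$ with $x\le\xi^-$ or $x\ge\xi^+$. By (b), its value there is $q_i(x)\ge0$.
\end{proof}

The second lemma extends the identity of Example~\ref{ex} to arbitrarily many weighted leaves without raising the degree. It pairs the leaves of $x_1$ with those of $x_2$ position by position, as in one layer of a merging network~\cite{Ba}.

\begin{lemma}\label{lem:pair}
Let $p_1,p_2$ be step functions on $[0,\infty)$ with bounded support, whose values are literals or $0$. Put $\bar p_j:=1-p_j$ and
\[
u_j:=\int p_j(s)\,ds,\qquad U_j:=\iint_{s<t}\bar p_j(s)p_j(t)\,ds\,dt.
\]
Let $X_1,X_2$ be nonnegative multiples of elements of $\B$, let $\mu\in\K_1$, and let $D:=X_1+X_2-\mu-u_1-u_2$. Then
\[
H:=\tfrac12D^2+X_2u_1+X_1u_2-u_1u_2+U_1+U_2\in\M.
\]
\end{lemma}

\begin{proof}
All integrals are finite sums. Put $\pi:=\int p_1p_2\in\K_2$. Expanding shows that
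\[
H=\tfrac12(D+\pi)^2+X_2(u_1-\pi)+X_1(u_2-\pi)+\mu\pi+\tfrac12\pi^2+\big[U_1+U_2-(u_1-\pi)(u_2-\pi)\big].
\]
Both $u_1-\pi=\int p_1\bar p_2$ and $u_2-\pi=\int p_2\bar p_1$ lie in $\K_2$. So the first five terms lie in $\M$. Splitting the product of these two integrals according to the order of the arguments, the bracket equals
\[
\iint_{s<t}\Big(\bar p_1(s)p_1(t)\big(1-p_2(s)\bar p_2(t)\big)+\bar p_2(s)p_2(t)\big(1-p_1(s)\bar p_1(t)\big)\Big)\,ds\,dt.
\]
Since $1-p_j(s)\bar p_j(t)=\bar p_j(s)+p_j(s)p_j(t)$, it lies in $\K_4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:double}]
As in the construction of the Lov\'asz extension~\cite{Lo}, renumber so that $\Lambda(w_1)\ge\dots\ge\Lambda(w_N)$. With $w_0:=1$ and $w_{N+1}:=0$, we have $\Lambda(w_i-w_{i+1})\ge0$ for $0\le i\le N$. Let $q_i(x)=\frac12x^\top Qx-x^\top\gamma^i+\kappa_i$ be obtained from $q$ by setting $w_1,\dots,w_i$ to one and $w_{i+1},\dots,w_N$ to zero. From now on we use the nonnegativity of $q$ only through that of the $q_i$.

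It suffices to treat $q+2\epsilon\|x\|^2$ for every $\epsilon>0$. Add $\epsilon\|x\|^2$, subtract the polynomial $R\in\M$ of Lemma~\ref{lem:convexify}, and add $\epsilon\|x\|^2$ again. This lets us assume that $Q\succ0$, with $b:=-Q_{12}\ge0$.

\smallskip\noindent\emph{Step 1: the path of minimizers.}
For $\tau\in[0,N]$, let $\gamma(\tau)$ interpolate the points $\gamma(i)=\gamma^i$ linearly. Let $\xi(\tau)$ be the minimizer of $\frac12x^\top Qx-\gamma(\tau)^\top x$ over the square, and let $-\Phi(\tau)$ be the minimum value. The path $\xi$ is continuous and piecewise affine, and it is nondecreasing by (T). With $\alpha:=(Q\xi-\gamma)_+$ and $\beta:=(\gamma-Q\xi)_+$, the optimality conditions give
\begin{equation}\label{kkt}
\gamma=Q\xi-\alpha+\beta,\qquad\alpha_j\xi_j=\beta_j(1-\xi_j)=0,\qquad\Phi=\tfrac12\xi^\top Q\xi+\beta_1+\beta_2.
\end{equation}
While $\xi_j=0$ we have $\alpha_j=-b\xi_{3-j}-\gamma_j$, and afterwards $\alpha_j=0$. Hence $\alpha$ is nonincreasing. Likewise, $\beta_j=0$ until $\xi_j=1$, and from then on $\beta_j=\gamma_j+b\xi_{3-j}-Q_{jj}$. Hence $\beta$ is nondecreasing.

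\smallskip\noindent\emph{Step 2: an identity.}
Put $w(\tau):=w_i$ for $\tau\in(i-1,i]$. For a continuous, piecewise smooth function $\phi$ on $[0,N]$, define an affine function of $w$ by
\[
\hat\phi:=\sum_{i=0}^N(w_i-w_{i+1})\phi(i)=\phi(0)+\int w\,d\phi=\phi(N)-\int(1-w)\,d\phi.
\]
If $\phi$ is nonnegative and monotone, then $\hat\phi\in\K_1$. Let $\bar q:=\frac12x^\top Qx-x^\top\hat\gamma+\hat\Phi$. We have
\[
q-\bar q=\sum_{i=0}^N(w_i-w_{i+1})(\kappa_i-\Phi(i)),
\]
and $\kappa_i\ge\Phi(i)$ because $q_i\ge0$. So $\Lambda(q)\ge\Lambda(\bar q)$, and it remains to show that $\bar q\in\M$.

By~\eqref{kkt},
\begin{equation}\label{identity}
\bar q=\tfrac12(x-\hat\xi)^\top Q(x-\hat\xi)+\sum_{j=1}^2\big(x_j\hat\alpha_j+(1-x_j)\hat\beta_j\big)+\Gamma,
\end{equation}
where, with $\Delta(\sigma,\tau):=\dot\xi(\sigma)^\top Q\dot\xi(\tau)$,
\begin{equation}\label{gamma}
\Gamma:=\tfrac12\widehat{\xi^\top Q\xi}-\tfrac12\hat\xi^\top Q\hat\xi=\iint_{\sigma<\tau}(1-w(\sigma))\,w(\tau)\,\Delta(\sigma,\tau)\,d\sigma\,d\tau.
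\end{equation}
To check the last equality, note that translating $\xi$ changes neither side. When $\xi(0)=0$, the two terms defining $\Gamma$ are the integrals of $w(\tau)\Delta$ and of $w(\sigma)w(\tau)\Delta$ over $\sigma<\tau$. All terms of~\eqref{identity} other than $\Gamma$ lie in $\M$.

\smallskip\noindent\emph{Step 3: the sign of $\Delta$.}
Remove finitely many points from $[0,N]$, including the integers, so that $\xi$, $\alpha$ and $\beta$ are affine on each remaining open interval. Call these intervals \emph{pieces}. On a piece with $0<\xi_j<1$, and in particular on a piece with $\dot\xi_j>0$, equation~\eqref{kkt} gives
\begin{equation}\label{free}
(Q\dot\xi)_j=\dot\gamma_j\ge0.
\end{equation}
Hence $\Delta(\sigma,\tau)\ge0$ whenever the supports of $\dot\xi(\sigma)$ and $\dot\xi(\tau)$ are nested. Let $I_j$ be the union of the pieces on which this support is $\{j\}$. If $b=0$, or if $I_1$ or $I_2$ is empty, then $\Delta\ge0$. In that case $\Gamma\in\K_2$ and we are done.

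Otherwise, $(Q\dot\xi)_2<0$ on $I_1$, so $\xi_2\in\{0,1\}$ there by~\eqref{free}. Similarly $\xi_1\in\{0,1\}$ on $I_2$. If $\sigma\in I_1$ precedes $\tau\in I_2$, then $\xi_2(\sigma)\le\xi_2(\tau)<1$ and $\xi_1(\tau)\ge\xi_1(\sigma)>0$. Thus $\xi_2(\sigma)=0$ and $\xi_1(\tau)=1$. After exchanging the two indices if necessary, one such pair $(\sigma^*,\tau^*)$ exists. Every point of $I_1$ has $\xi_1<1$, so it precedes $\tau^*$ and has $\xi_2=0$. Every point of $I_2$ has $\xi_2>0$. Therefore
\begin{equation}\label{order}
I_1\text{ precedes }I_2,\qquad\xi_2=0\text{ on }I_1,\qquad\xi_1=1\text{ on }I_2.
\end{equation}

\smallskip\noindent\emph{Step 4: absorbing the negative part.}
Put $r_1:=\sqrt{Q_{11}}$ and $r_2:=b/r_1$, so that $r_1r_2=b$ and $r_2^2\le Q_{22}$. Traverse $I_1$ backwards, let $s$ be the mass of $r_1\,d\xi_1$ covered so far, and set $p_1(s):=1-w(\tau)$ at the current point $\tau$. Traverse $I_2$ forwards, let $s$ be the mass of $r_2\,d\xi_2$ covered so far, and set $p_2(s):=w(\tau)$. Extend both functions by zero. In the notation of Lemma~\ref{lem:pair},
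\[
u_1=r_1\int_{I_1}(1-w)\,d\xi_1,\qquad u_2=r_2\int_{I_2}w\,d\xi_2.
\]
The part of~\eqref{gamma} over $I_j\times I_j$ equals $(Q_{jj}/r_j^2)U_j$. By~\eqref{order}, the part over $I_1\times I_2$ equals $-u_1u_2$, and $\Delta\ge0$ on the rest of the domain. Hence
\[
\Gamma+u_1u_2-U_1-U_2\in\K_2.
\]
By~\eqref{order} and Step~1, we have $-\dot\alpha_2\ge b\dot\xi_1$ on $I_1$ and $\dot\beta_1\ge b\dot\xi_2$ on $I_2$. Hence $\hat\alpha_2-r_2u_1$ and $\hat\beta_1-r_1u_2$ lie in $\K_1$. Finally, put
\[
X_1:=r_1(1-x_1),\qquad X_2:=r_2x_2,\qquad\mu:=\big(r_1(1-\hat\xi_1)-u_1\big)+\big(r_2\hat\xi_2-u_2\big)\in\K_1.
\]
Then $D=r_2(x_2-\hat\xi_2)-r_1(x_1-\hat\xi_1)$, and~\eqref{identity} becomes
\begin{align*}
\bar q=H&+\tfrac12(Q_{22}-r_2^2)(x_2-\hat\xi_2)^2+(\Gamma+u_1u_2-U_1-U_2)\\
&+x_1\hat\alpha_1+x_2(\hat\alpha_2-r_2u_1)+(1-x_1)(\hat\beta_1-r_1u_2)+(1-x_2)\hat\beta_2.
\end{align*}
By Lemma~\ref{lem:pair} and the memberships above, every term lies in $\M$.
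\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
The substitution $x_2\mapsto1-x_2$ preserves both system~\eqref{system} and the hypotheses. So we may assume that the coefficient of $x_1x_2$ in $q_0$ is nonpositive. Let $h_v(x_v):=\max_y\ell_v(x_v,y)$. Since $W_1$ and $W_2$ are disjoint, $q_0-h_1-h_2\ge0$ on the square.

Write $h_v=h_{v,0}+\sum_\theta a_{v\theta}(x_v-\theta)_+$, and introduce a formal variable $w_{v\theta}$ for each term of the sum. The polynomial
\[
\tilde q(x,w):=q_0(x)-\sum_{v=1}^2\Big(h_{v,0}(x_v)+\sum_\theta a_{v\theta}w_{v\theta}(x_v-\theta)\Big)
\]
is at least $q_0-h_1-h_2$ on the unit hypercube, so Proposition~\ref{prop:double} applies to it. By Lemma~\ref{lem:select}, there are selectors $w(y)$ such that $q-\tilde q(x,w(y))$ is a nonnegative combination of products $e\chi$ with $e\in\B$ and $\chi\in\A$. By~\eqref{system}, the functional $p\mapsto\Lambda(p(x,w(y)))$ is nonnegative on $\M$. Therefore $\Lambda(q)\ge\Lambda(\tilde q(x,w(y)))\ge0$.
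\end{proof}

\section{Formulations of polynomial size}\label{sec:poly}

In this section, we assemble copies of system~\eqref{system} along a tree decomposition. We assume throughout that $|V_c|\le3$ for all $c\in\C$.

\subsection{A sufficient condition without degree bounds}

Call a set of nodes \emph{admissible} if it contains at most one plus node, and no node of a component $V_c$ with three nodes. A tree decomposition $(\X,T)$ with bags $X_t$ is \emph{admissible} if $X_s\cap X_t$ is admissible for every edge $st$ of $T$. When all $|V_c|\le2$, this says exactly that no two plus nodes share two bags.

\begin{theorem}\label{th:main}
Let $G=(V,E,L)$ satisfy $|V_c|\le3$ for all $c\in\C$. Let $(\X,T)$ be an admissible tree decomposition of $G$ of width $k$, in which every plus node lies in at most $m$ bags, where $m\ge1$. Then $\QP(G)$ has an SDP formulation of size
\[
O\big(2^k\,m^{12k}\,(|V|+|\X|)\big).
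\]
It can be constructed from $(\X,T)$ in time polynomial in this bound.
\end{theorem}

\begin{proof}
Put $B_t:=X_t\setminus V^+$, and let $T_v$ be the subtree of $T$ whose bags contain $v$. By admissibility, the subtrees $T_v$, $v\in V^+$, are pairwise edge-disjoint. Each $V_c$ lies in some bag $X_{t_c}$. If $|V_c|=2$, the two subtrees meet only in $t_c$. If $|V_c|=3$, all three subtrees equal $\{t_c\}$. So the subtrees $T_c:=\bigcup_{v\in V_c}T_v$ are pairwise edge-disjoint too. Put $M_c:=B_{t_c}$.

\smallskip\noindent\emph{The forests.}
Let $|V_c|\le2$. For $v\in V_c$, put $W_v:=\bigcup_{t\in T_v}B_t\setminus M_c$. If $|V_c|=2$, these two sets are disjoint, because every path between the two subtrees passes through $t_c$. If $|V_c|=1$, add a dummy second plus variable with an empty forest.

We build a rooted forest $F_v$ on $W_v$ by the usual halving procedure; see, e.g.,~\cite{BGHK}. Choose a vertex $t$ of $T_v$ whose deletion leaves subtrees with at most half of the vertices each. Arrange the nodes of $B_t\setminus M_c$ that are not yet placed in a path. Below this path, attach the forests built recursively for the subtrees. Then each set $B_t\setminus M_c$, $t\in T_v$, lies in a branch, and every branch has at most $k(1+\log_2m)$ nodes. If $m=1$, then $W_v$ is empty. Otherwise $|\A(F_v)|\le1+km(2m)^k\le1+m^{3k}$.

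\smallskip\noindent\emph{The formulation.}
For $J\subseteq M_c$, write $\Lambda_{c,J}(p):=\Lambda(f(J,M_c\setminus J)\,p)$. We impose the following constraints:
\begin{itemize}
\item[(a)] $\Lambda(1)=1$, and $\Lambda(f(J,B_t\setminus J))\ge0$ for all $t$ and all $J\subseteq B_t$.
\item[(b)] If $|V_c|\le2$, each $\Lambda_{c,J}$ satisfies~\eqref{system} for the forests $F_v$ of this component.
\item[(c)] If $|V_c|=3$, the values of each $\Lambda_{c,J}$ on the monomials of degree at most two in $x_v$, $v\in V_c$, lie in the cone generated by $\{1\}\times\QP_3$.
\item[(d)] The node and edge coordinates of $z$ equal the corresponding values of $\Lambda$, and $z_{vv}\ge\Lambda(x_v^2)$ for $v\in V^+$.
\end{itemize}
The cone in (c) has an SDP formulation of constant size (see~\cite{AB} and the proof of corollary~3 in~\cite{Kh}). Each component therefore contributes $O(2^km^{12k})$ to the size. Constraints (a) and (d) contribute $O(2^k|\X|+(k+1)|V|)$. This gives the bounds on size and construction time. Taking $\Lambda$ to be an expectation shows that every point of $\QP(G)$ is feasible.

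\smallskip\noindent\emph{Local distributions.}
Let $(z,\Lambda)$ be feasible. By (a), $\Lambda$ defines a probability distribution $\pi_t$ on each $\{0,1\}^{B_t}$. Fix $c$ and put $Y_c:=V_c\cup\bigcup_{t\in T_c}B_t$. Consider the following monomials: those supported in some $B_t$ with $t\in T_c$, the monomials $x_v$ and $x_v^2$ for $v\in V_c$, and those of the edges that meet $V_c$. Take their moment vectors over all finitely supported distributions of the variables of $Y_c$, and allow the coordinates of the squares to increase. This gives a closed convex set $\mathcal P_c$.

A valid inequality for $\mathcal P_c$ corresponds to a nonnegative polynomial $q$ in the span of these monomials, with nonnegative coefficients of the squares. Write
\[
q=\sum_{J\subseteq M_c}f(J,M_c\setminus J)\,q_J,
\]
where $q_J$ is obtained by fixing the variables of $M_c$. If $|V_c|\le2$, then $q_J$ has the form required in Theorem~\ref{th:local}, because every binary neighbor of $v\in V_c$ lies in $M_c\cup W_v$. So $\Lambda_{c,J}(q_J)\ge0$ by (b). If $|V_c|=3$, the same inequality follows from (c). Thus $\Lambda(q)\ge0$, and the values of $\Lambda$ form a point of $\mathcal P_c$. Let $\pi_c$ be a distribution that realizes this point. Its marginal on $B_t$ is $\pi_t$ for every $t\in T_c$, since multilinear moments determine a distribution on $\{0,1\}^{B_t}$.

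\smallskip\noindent\emph{Gluing.}
For each $c$, delete the edges of $T_c$ from $T$, and add a new vertex $c$ adjacent to all vertices of $T_c$. The result is a tree, because the $T_c$ are edge-disjoint subtrees. Give the old vertices the bags $B_t$ and the new vertices the bags $Y_c$. The bags containing a given node still form a subtree. The distributions of adjacent vertices $t$ and $c$ agree on the intersection $B_t$ of their bags. Sampling conditionally along this tree gives one distribution with all the marginals $\pi_t$ and $\pi_c$. By (d), it shows that $z\in\QP(G)$.
\end{proof}

\begin{observation}
Theorem~\ref{th:main} contains the size bounds of theorem~7 and corollary~4 in~\cite{Kh}. Take a tree decomposition of $\bar G$. Each clique $N(V_c)$ lies in a bag, to which we attach a leaf with the bag $V_c\cup N(V_c)$. The result is an admissible decomposition of $G$ with $m=1$, and the width grows by at most three. This gives size $O(2^{\tw(\bar G)}|V|)$.
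\end{observation}

For constant $k$, the bound of Theorem~\ref{th:main} is polynomial whatever the degrees are. Forests are the simplest case.

\begin{corollary}\label{cor:forest}
If $(V,E)$ is a forest and $|V_c|\le2$ for all $c\in\C$, then $\QP(G)$ has an SDP formulation of size $O(|V|^4)$, which can be constructed in polynomial time.
\end{corollary}

\begin{proof}
Take one bag for each node and one for each edge, join them by incidence, and connect the resulting trees arbitrarily. This decomposition is admissible and has width one. In the proof of Theorem~\ref{th:main} we may take each $F_v$ without edges. Then $|\A|\le1+2|N(V_c)|$ for the component $V_c$, and $\sum_c|N(V_c)|\le|E|$.
\end{proof}

\subsection{Finding an admissible decomposition}

We next give a condition that refers only to $G$. Let $u\neq v$ be plus nodes from components with at most two nodes. Let $\lambda(u,v)$ be the least number of binary nodes whose deletion destroys every $u$--$v$ path other than the edge $\{u,v\}$. This is a minimum cut problem. Let $\lambda(G)$ be the largest of these numbers and of the numbers $|N(V_c)|$ with $|V_c|=3$, or zero if there are none. We always have $\lambda(G)\le\max_c|N(V_c)|$, while $\lambda(G)=0$ for every double star.

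\begin{corollary}\label{cor:lambda}
If $|V_c|\le3$ for all $c\in\C$, then an SDP formulation of $\QP(G)$ can be constructed from $G$ in time $|V|^{O((\tw(G)+1)(\lambda(G)+1))}$. In particular, its size is polynomial if $\tw(G)$ and $\lambda(G)$ are bounded.
\end{corollary}

\begin{proof}
A tree decomposition of width $\omega\le2\tw(G)+1$ can be found in time $2^{O(\tw(G))}|V|$~\cite{Ko}. Put $\lambda:=\lambda(G)$ and $K:=(\omega+2)(2\lambda+3)$. By Theorem~\ref{th:main}, it suffices to build an admissible decomposition with at most $|V|$ bags, each with at most $3K$ nodes. We adapt the recursion of~\cite{RS}. Its input is a connected set $C$ such that $N(C)$ is admissible and $|N(C)|\le2K$. Its output is a decomposition of the graph induced by $C\cup N(C)$ whose root bag contains $N(C)$.

Choose a bag of the given decomposition such that, after its deletion, each component of $G$ contains at most $K$ nodes of $N(C)$. Add one node of $C$ to this bag, and call the result $S$. Let $P$ consist of the plus nodes in $S\cup N(C)$ from components with at most two nodes. Then $|S|\le\omega+2$ and $|P|\le\omega+3$.

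Let $G^*$ be $G$ without the edges inside $P$, and start with $Z=\emptyset$. While two nodes $u,v\in P$ are connected in $G^*-Z$, add to $Z$ a set that attains $\lambda(u,v)$. Each round increases the number of components that meet $P$, so $|Z|\le(\omega+2)\lambda$. Let $S'$ be the union of $S$, $Z$, and the sets $V_c\cup N(V_c)$ for the three-node components that meet $S$. Then $|S'|\le K$.

The root bag is $N(C)\cup(S'\cap C)$. Let $C'$ be a connected component of $C\setminus S'$. The root bag contains $N(C')$. The nodes of $N(C')\setminus S'$ lie in $N(C)$ and in a single component of $G-S$, so $|N(C')|\le2K$. A node of a three-node component in the root bag has all its neighbors in $S'$, so it is not in $N(C')$. Two nodes of $P$ in $N(C')$ would be connected through $C'$ in $G^*-Z$. Hence $N(C')$ is admissible, and we recurse on each $C'$.

Every call uses up a node of $C$, so there are at most $|C|$ bags. We start from the connected components of $G$ and join the resulting trees arbitrarily.
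\end{proof}

\subsection{Bounded treewidth alone is not sufficient}

The admissibility assumption in Theorem~\ref{th:main} cannot be omitted. We use theorem~1.1 in~\cite{LRS}: in every SDP formulation of the correlation polytope $\conv\{bb^\top:b\in\{0,1\}^r\}$, the LMIs have total order $2^{\Omega(r^{2/13})}$. Here linear inequalities count as LMIs of order one. We do not optimize the exponent; see~\cite{KL} for recent progress on such bounds.

\begin{proposition}\label{prop:lower}
There are arbitrarily large graphs $G$ of treewidth two, with $|V_c|=1$ for all $c\in\C$, such that every SDP formulation of $\QP(G)$ has size $2^{\Omega(|V|^{1/26})}$.
\end{proposition}

\begin{proof}
For each power of two $r$, we define a graph $H_r(v,o)$ with a plus terminal $v$ and a second terminal $o$ of either kind. The graph $H_1(v,o)$ is a path $v,j,o$ with $j$ binary. The graph $H_{2r}(v,o)$ has four new plus nodes $s,t,s',t'$ and consists of the internally disjoint copies
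\[
H_r(s,v),\ H_r(t,v),\ H_r(s,t),\ H_r(s,o),\ H_r(s',v),\ H_r(t',v),\ H_r(s',t'),\ H_r(t',o).
\]
So $H_r$ has $O(r^3)$ nodes, and each of its edges has a binary end. The eight pairs of terminals and the pair $\{v,o\}$ form a fan with apex $v$ over the path $t,s,o,t',s'$. By induction and gluing along edges, $H_r(v,o)$ with the edge $\{v,o\}$ added has treewidth two.

The set $\QP(G)$ is the convex hull of those points in its definition at which all binary nodes take the values $0$ or $1$. If an affine function is nonnegative on a set of such points, then setting it to zero restricts their convex hull to the convex hull of its zeros. Call this operation a \emph{cut}.

We claim that, for each copy of $H_r(v,o)$, a sequence of cuts leaves exactly the points that satisfy the following for some $b\in\{0,1\}^r$:
\begin{itemize}
\item $z_v=\sum_i2^{-i}b_i$, and the inner nodes take values determined by $b$;
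\item the $r$ neighbors of $o$ in the copy take the values $b_1,\dots,b_r$;
\item $z_{ii}=z_i^2$ for the plus nodes $i\ne o$ of the copy.
\end{itemize}
After these cuts, $z_vz_o$ is a linear function of the edge coordinates at $o$.

For $r=1$, cut with $z_{vv}-z_{vj}+z_j/4=(z_v-z_j/2)^2+(z_{vv}-z_v^2)$. For $H_{2r}$, first apply the cuts of the eight copies. Then
\[
(z_v-z_s-2^{-r}z_t)^2+(z_{vv}-z_v^2)
\]
agrees with a linear function of $z$, and so does its analogue for $s',t'$. Cut with both. This forces $z_v$ to have $2r$ binary digits, with $z_s=z_{s'}$ encoding the first half and $z_t=z_{t'}$ the second. The node $o$ sees the first half through $H_r(s,o)$ and the second through $H_r(t',o)$. The claim follows.

Let $G$ consist of copies $H_r(v,o_i)$, $i=1,\dots,r$, that share only $v$, with each $o_i$ binary. It has treewidth two for $r\ge2$, and $O(r^4)$ nodes. Apply all the cuts above. Then, for each $i$, cut with $z_{o_i}+z_j-2z_{o_ij}$, where $j$ is the $i$th neighbor of $o_i$. Exactly one point remains for each $b$, and it has $z_{o_i}=b_i$. The edge from $o_i$ to its $l$th neighbor has the value $b_ib_l$. So an affine section of $\QP(G)$ projects onto the correlation polytope, and the bound follows.
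\end{proof}

\section{The RLT-enhanced relaxation on three plus nodes}\label{sec:three}

In this section, we determine for which components with three nodes the relaxation of~\cite{Kh} is exact. We now allow plus variables in the factors $f(\cdot,\cdot)$. For each component, that relaxation imposes
\begin{equation}\label{khaj}
\Lambda\big(f(J,S\setminus J)\,\ell^2\big)\ge0
\end{equation}
for all $N(V_c)\subseteq S\subseteq V_c\cup N(V_c)$, all $J\subseteq S$, and all affine functions $\ell$ of the variables of $V_c\setminus S$. For fixed $S$ and $J$ this is one LMI. Let $\mathcal R(G)$ consist of these systems and an exact description of the polytope of moments of the binary nodes, the edges between them, and the subsets of the sets $N(V_c)$. This is the formulation in theorem~5 of~\cite{Kh}.

\begin{theorem}\label{th:three}
Suppose that $|V_c|\le3$ for all $c\in\C$. Then $\mathcal R(G)$ is a formulation of $\QP(G)$ if and only if no $V_c$ induces a triangle.
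\end{theorem}

\begin{proof}
Suppose first that there is no triangle. By proposition~4 and the proof of theorem~5 in~\cite{Kh}, it is enough to treat one component that is a path on three nodes. As in the proof of Theorem~\ref{th:main}, we may fix the variables of $N(V_c)$. So let $q\ge0$ on $[0,1]^3$ be quadratic, with nonnegative coefficients of the squares and no term $x_1x_3$. We must write $q$ as a sum of terms $f(J,S\setminus J)\ell^2$ with $\ell$ independent of $x_S$.

This class of terms is invariant under $x_i\mapsto1-x_i$, so we may assume that both mixed coefficients are nonpositive. By Proposition~\ref{prop:known}, $q$ equals
\begin{equation}\label{split}
\sum_k\ell_k^2+\sum_i\alpha_ix_i(1-x_i),\qquad\alpha\ge0,
\end{equation}
plus products of bounds on two distinct variables. The latter already have the required form. Let $s_i$ be the coefficient of $x_i^2$ in $\sum_k\ell_k^2$. Then $0\le\alpha_i\le s_i$. By convexity we may assume that, for some set $S$, we have $\alpha_i=s_i$ on $S$ and $\alpha_i=0$ elsewhere. Computing second moments of independent Bernoulli variables with means $x_i$, $i\in S$, shows that~\eqref{split} equals
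\[
\sum_k\sum_{J\subseteq S}f(J,S\setminus J)\,\ell_{k,J}^2.
\]
Here $\ell_{k,J}$ is $\ell_k$ with the variables of $J$ set to one and those of $S\setminus J$ set to zero. This proves exactness.

Now let $V_c=\{1,2,3\}$ induce a triangle, and consider
\[
q:=(3x_1+3x_2+5x_3-4)^2+g,\qquad g:=5x_1(1-x_1)+5x_2(1-x_2)-3x_1x_2.
\]
The coefficients of the squares in $q$ are positive. We check that $q\ge0$ on the cube. The function $g$ is concave, and it is nonnegative at the five vertices of the part of $[0,1]^2$ where $x_1+x_2\le\frac43$. Where $x_1+x_2\ge\frac43$, we have $q\ge q(x_1,x_2,0)$. The latter is concave in the direction $(1,-1)$, and it equals $(2x_2-1)^2$ for $x_1=1$ and $(2x_1-1)^2$ for $x_2=1$. So $q$ gives a valid inequality for $\QP(G)$. It vanishes at
\[
(0,0,\tfrac45),\quad(1,0,\tfrac15),\quad(0,1,\tfrac15),\quad(\tfrac12,1,0),\quad(1,\tfrac12,0),
\]
and these points affinely span $\R^3$.

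Consider system~\eqref{khaj} for the triangle alone. The uniform distribution makes it strictly feasible. If it implied $\Lambda(q)\ge0$, then by duality $q$ would be a sum of terms $f(J,S\setminus J)\ell^2$, each vanishing at the five points. Since $q(1,1,0)=1$, some term is positive at $(1,1,0)$. Its factor is a product of some of $x_1$, $x_2$ and $1-x_3$, so the factor is positive at the last two zeros. Thus $\ell$ vanishes at $(\frac12,1,0)$ and $(1,\frac12,0)$ but not at $(1,1,0)$. It therefore depends on both $x_1$ and $x_2$, and the factor is $1$ or $1-x_3$. But then $\ell$ vanishes at all five points, a contradiction.

Hence some feasible $\Lambda$ has $\Lambda(q)<0$. Setting all other variables of $G$ to zero extends it to a solution of $\mathcal R(G)$ that projects outside $\QP(G)$.
\end{proof}

For components with three nodes, all formulations in this paper still enumerate the assignments to $N(V_c)$. We do not know whether the degree restriction can be removed for them as well, even when $G$ is a tree.

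\end{document}
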